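# Deterministic Jacobian-vector complexity of nonlinear least-squares under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many residual evaluations and Jacobian-vector products are needed, in exact arithmetic and arbitrary dimension, to reduce the norm of a residual $F$ from $\Delta$ to $\epsilon$. The Jacobian $J$ is assumed to be $2L$-Lipschitz and to satisfy $\|J\|\le M$ and $\|J^TF\|\ge\mu\|F\|$ on the initial level set. The last inequality implies the error bound condition and allows rank deficiency. Let $\kappa=M/\mu$ and $h=L\Delta/\mu^2$. For $\kappa\ge2$, $h\le\kappa^2$ and $\epsilon\le\Delta/2$, the optimal worst-case cost of a deterministic method is of order $\kappa(\sqrt h+\ln(\Delta/\epsilon))$. It is attained by minimizing the quadratically regularized Euclidean residual over Golub-Kahan subspaces, with a stopping rule that uses $L$ and $M$ but not $\mu$ and that preserves quadratic convergence. The lower bound holds even for systems with one nonlinear equation whose Jacobian has uniformly full row rank on the whole space.

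**Keywords:** Nonlinear least-squares problems, regularized models, error bound condition, Golub-Kahan process, lower complexity bounds.

## 1. Introduction

We are concerned with the cost of approximating a zero-residual solution of

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is smooth and its Jacobian $J$ is accessible only through products $Jv$ and $J^Tu$.

Nesterov [9] proposed to model $\|F\|$ by the norm of the linearized residual plus a quadratic term. The adaptive method based on this model, called ARQ, was developed in [1], and the use of Golub-Kahan subspaces for regularized subproblems is described in [4]. Bellavia and Morini [2] proved that ARQ converges quadratically under the error bound condition of [14], also when the steps are computed in such subspaces. Thus the regularization gives both global convergence and fast local convergence at rank-deficient solutions.

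That analysis does not bound the dimension of the subspaces, which determines the work. We ask how many products the method needs in total, and whether another method could need fewer.

Two parameters govern the answer. Suppose that $J$ is $2L$-Lipschitz, that $\|F(x_0)\|\le\Delta$, and that $\|J\|\le M$ and $\|J^TF\|\ge\mu\|F\|$ on the level set of $x_0$. Then

$$\kappa=\frac M\mu,\qquad h=\frac{L\Delta}{\mu^2} \tag{1.2}$$

measure conditioning and nonlinearity, respectively.

Each parameter is well understood on its own. For linear systems the optimal number of products is of order $\kappa\ln(\Delta/\epsilon)$ [8]. With exact steps, $O(h)$ iterations precede the quadratic phase [9, 15]. Yudin and Gasnikov [15] recently proved that order $h$ linearizations are necessary for methods that move in the span of the Jacobian rows. They also discuss Krylov implementations, but their lower bounds count whole linearizations.

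Upper bounds that count the inner iterations of regularized methods are given in [5, 7]. The closest is that of Marumo, Okuno and Takeda [7], who combine a Jacobian-vector bound for finding stationary points with local quadratic convergence by accelerating the inner iterations. We know of no lower bound that couples $\kappa$ and $h$.

Multiplying the outer count by the cost of one linear solve suggests $\kappa h$ products. When $h\le\kappa^2$, gradient descent needs $O(\kappa^2\ln(\Delta/\epsilon))$, and this order cannot be improved for general smooth functions satisfying the same gradient inequality [16]. We prove that, for $\kappa\ge2$, $h\le\kappa^2$ and $\epsilon\le\Delta/2$, the optimal worst-case cost of deterministic methods in arbitrary dimension is

$$\Theta\Big(\kappa\sqrt h+\kappa\ln\frac\Delta\epsilon\Big). \tag{1.3}$$

ARQ attains (1.3) when its parameter is fixed at $L$ and the Golub-Kahan process is stopped by the rule of §2. The regularization therefore has a third role: it shortens the inner iterations by the largest possible amount. Moreover, the upper bound allows any rank, while the lower bound uses Jacobians of full row rank. In the worst case, rank deficiency costs only a constant factor.

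The lower bound uses several known devices:

- chains and resisting rotations [3, 8, 10];
- long linear links inserted into a nonconvex chain, as in distributed and min-max optimization [6, 11, 13];
- a smoothed minimum, which closes the chain in [15].

The new ingredient is a chain that remains uniformly nondegenerate however badly its linear links are violated.

In §2 we state the assumptions and the algorithm. The step is analyzed in §3 and the total cost in §4. The lower bounds are proved in §5, and §6 lists what remains open.

**Notations.** Norms are Euclidean. We write $g=J^TF$, $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=g(x_k)$. The set of zeros of $F$ is $\mathcal S$, and $d(x,\mathcal S)$ is the distance from $x$ to it. We set $\mathcal L=\{x:\|F(x)\|\le\|F(x_0)\|\}$. The span of the first $i$ coordinate vectors is $E_i$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

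## 2. The problem class and the regularized algorithm

A *query* is a triple $(x,v,u)$, and its answer is $(F(x),J(x)v,J(x)^Tu)$. A *deterministic method* knows $n$, $m$, $x_0$ and the positive constants $L,M,\mu,\Delta$. It chooses each query, and its output, as an arbitrary function of the previous answers. Only queries are counted.

The upper bound uses the first of the following assumptions. The lower bounds hold under the second, which is stronger.

**Assumption 2.1.** *$J$ is $2L$-Lipschitz on $\mathbb R^n$, $0<\|F(x_0)\|\le\Delta$, and*

$$\|J(x)\|\le M,\qquad \|J(x)^TF(x)\|\ge\mu\|F(x)\|\qquad\text{for all }x\in\mathcal L. \tag{2.1}$$

**Assumption 2.2.** *$J$ is $2L$-Lipschitz on $\mathbb R^n$, $0<\|F(x_0)\|\le\Delta$, and $\mu^2I\preceq J(x)J(x)^T\preceq M^2I$ for all $x\in\mathbb R^n$.*

Either assumption gives $\kappa\ge1$ and

$$\|F(x+p)-F(x)-J(x)p\|\le L\|p\|^2. \tag{2.2}$$

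The next lemma collects standard consequences of (2.1).

**Lemma 2.1.** *Let Assumption 2.1 hold.*

*i) If $x\in\mathcal L$ and $0\le t\le\|F(x)\|/\mu$, there is $q$ with $\|q\|\le t$ and $\|F(x+q)\|\le\|F(x)\|-\mu t$. In particular $\mathcal S\neq\emptyset$ and*

$$d(x,\mathcal S)\le\|F(x)\|/\mu\qquad\text{for all }x\in\mathcal L. \tag{2.3}$$

*ii) If $z\in\mathcal S$, every nonzero singular value of $J(z)$ is at least $\mu$.*

*Proof.* i) Put $\tau=\|F(x)\|-\mu t$ and take $\mu'\in(0,\mu)$. Let $y$ minimize the coercive function $\max\{\|F(y)\|,\tau\}+\mu'\|y-x\|$. Comparison with $x$ gives $y\in\mathcal L$ and $\mu'\|y-x\|\le\mu t$. If $\|F(y)\|>\tau$, minimality forces the gradient of $\|F\|$ at $y$ to have norm at most $\mu'$, contrary to (2.1). Hence $\|F(y)\|\le\tau$. Let $\mu'\to\mu$ and take a limit point of $y-x$.

ii) Let $v$ be a right singular vector of $J(z)$ with singular value $\varsigma>0$. For small $t$ we have $z+tv\in\mathcal L$, and $\|g(z+tv)\|/\|F(z+tv)\|\to\varsigma$ as $t\to0$. □

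Inequality (2.3) is the error bound condition of [2, 14]. Conversely, suppose that $0<d=d(x,\mathcal S)\le\alpha\|F(x)\|$, and let $z$ be a nearest zero. Then (2.2) gives $F(x)^TJ(x)(x-z)\ge\|F(x)\|^2-Ld^2\|F(x)\|$, whence $\|g(x)\|\ge(1/\alpha-Ld)\|F(x)\|$. So the two conditions are equivalent near $\mathcal S$.

### 2.1. The algorithm

We use the ARQ model with parameter $L$,

$$m_k(p)=\|F_k+J_kp\|+L\|p\|^2,$$

and the subspaces $\mathcal K_j=\operatorname{span}\{g_k,(J_k^TJ_k)g_k,\dots,(J_k^TJ_k)^{j-1}g_k\}$. After $j$ Golub-Kahan steps, that is $2j$ products, minimizing $m_k$ over $\mathcal K_j$ is a bidiagonal problem that needs no further queries [1, 4].

> **Algorithm 2.1: $k$th iteration**
>
> Given $x_k$, the constants $L$ and $M$, and a tolerance $\epsilon\ge0$.
>
> **Step 1:** Evaluate $F_k$. If $\|F_k\|\le\epsilon$, stop.
>
> **Step 2:** For $j=1,2,\dots$ let $p^j$ minimize $m_k$ over $\mathcal K_j$ and let $w^j=F_k+J_kp^j$, until one of the following tests holds:
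>
> (T1) $\ \|w^j\|\le8L\|p^j\|^2$;
>
> (T2) $\ j^2L\|w^j\|\ge M^2$;
>
> (T3) $\ m_k(p^j)\le\epsilon$.
>
> **Step 3:** Set $j_k=j$, $p_k=p^j$ and $x_{k+1}=x_k+p_k$.

The loop is finite: $p^j$ is eventually constant, and then (T1) or (T2) eventually holds. Iteration $k$ makes at most $2j_k+1$ queries. By (2.2),

$$\|F(x_k+p^j)\|\le m_k(p^j)\le\|F_k\|\qquad\text{for all }j. \tag{2.4}$$

Thus the iterates stay in $\mathcal L$, and every iteration is very successful in the terminology of [2].

In [2, §5] the loop ends when $\|\nabla m_k(p^j)\|=O(\|F_k\|^{3/2})$. That test is unsuitable for our purpose. Under Assumption 2.2, whenever $w^j\ne0$,

$$\|\nabla m_k(p^j)\|\ge\mu-2L\|p^j\|\ge\mu-2\sqrt{L\|F_k\|}.$$

Near a solution, therefore, the test cannot hold before the linearized system has been solved exactly.

## 3. Analysis of the step

In this section and in §4, Assumption 2.1 holds. We fix an iteration with $F_k\ne0$ and write $d=d(x_k,\mathcal S)$. Let $z$ be a zero nearest to $x_k$, so that

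$$\|F_k+J_k(z-x_k)\|\le Ld^2. \tag{3.1}$$

Let $\varsigma_1,\dots,\varsigma_m$ be the singular values of $J_k$, completed by zeros if $m>n$. Let $r_l$ be the components of $F_k$ along the corresponding left singular vectors. For $\lambda>0$ define

$$Q_\lambda(p)=\|F_k+J_kp\|^2+\lambda\|p\|^2,$$

and let $p(\lambda)$ be its minimizer. Let $p(0)$ be the minimum-norm least-squares step, and put $w(\lambda)=F_k+J_kp(\lambda)$. The norm $\|p(\lambda)\|$ is nonincreasing in $\lambda\ge0$, and for $\lambda>0$

$$w(\lambda)=\lambda(J_kJ_k^T+\lambda I)^{-1}F_k,\qquad \min Q_\lambda=\sum_l\frac{\lambda r_l^2}{\varsigma_l^2+\lambda}. \tag{3.2}$$

By [2, Lemma 2.2], the global minimizer of $m_k$ is $p^*=p(\lambda^*)$, where $\lambda^*=2L\|w(\lambda^*)\|\ge0$.

Suppose that $w^j\ne0$ and put $\lambda=2L\|w^j\|$. The optimality conditions on $\mathcal K_j$ show that $p^j$ also minimizes $Q_\lambda$ there. Hence $p^j$ is the $j$th conjugate gradient iterate, started from zero, for $(J_k^TJ_k+\lambda I)p=-g_k$.

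We use two classical properties of these iterates. First, their norms increase [12], so $\|p^j\|\le\|p(\lambda)\|$. Second, they minimize the error in the energy norm, so that

$$\|w^j\|^2\le Q_\lambda(p^j)\le\sum_l\frac{\lambda+\varsigma_l^2\,\pi(\varsigma_l^2+\lambda)^2}{\varsigma_l^2+\lambda}\,r_l^2 \tag{3.3}$$

for every polynomial $\pi$ of degree at most $j$ with $\pi(0)=1$.

**Lemma 3.1.** *For every $j\ge1$,*

$$2L\|p^j\|^2\le\|F_k\|-\|w^j\|, \tag{3.4}$$

$$\|p^j\|^2\le2d^2, \tag{3.5}$$

$$d\le\|p^j\|+m_k(p^j)/\mu. \tag{3.6}$$

*Proof.* Strong convexity on $\mathcal K_j$ gives $m_k(0)\ge m_k(p^j)+L\|p^j\|^2$, which is (3.4). Inequality (3.6) follows from (2.4) and from (2.3) at $x_k+p^j$.

By (3.1), $L\|p^*\|^2\le m_k(z-x_k)\le2Ld^2$. For (3.5) it therefore suffices to show that $\|p^j\|\le\|p^*\|$.

If $w^j=0$, then $g_k=-J_k^TJ_kp^j$, so a nonzero polynomial in $J_k^TJ_k$ of degree at most $j$ annihilates $g_k$. Then $\mathcal K_j$ is invariant under $J_k^TJ_k$ and contains $p^*$. Hence $p^j=p^*$.

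Otherwise let $\lambda=2L\|w^j\|$. The inequalities $\|p^j\|\le\|p(\lambda)\|$ and $Q_\lambda(p(\lambda))\le Q_\lambda(p^j)$ give $\|w(\lambda)\|\le\|w^j\|$. By (3.2), this means that

$$\|(J_kJ_k^T+\lambda I)^{-1}F_k\|\le\frac1{2L}.$$

The left side is strictly decreasing in $\lambda$, and it equals $1/(2L)$ at $\lambda^*$ if $\lambda^*>0$. Thus $\lambda\ge\lambda^*$, and $\|p^j\|\le\|p(\lambda)\|\le\|p^*\|$. □

Test (T2) ensures that the subspace step competes with every step in $\mathbb R^n$.

**Lemma 3.2.** *If (T2) holds at index $j$, then $\|w^j\|\le\|F_k+J_kq\|+4L\|q\|^2$ for all $q\in\mathbb R^n$.*

*Proof.* Put $W=\|w^j\|>0$, $\lambda=2LW$ and $\Lambda=M^2+\lambda$. The identity

$$\pi(\Lambda\sin^2\vartheta)=\frac{\sin((2j+1)\vartheta)}{(2j+1)\sin\vartheta}$$

defines a polynomial of degree $j$ with $\pi(0)=1$. Test (T2) says that $M^2\le j^2\lambda/2$. Hence, for $t\in[0,\Lambda]$,

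$$t\,\pi(t)^2\le\frac{\Lambda}{(2j+1)^2}\le\frac\lambda8+\frac\lambda9\le\frac\lambda4.$$

With $s=\varsigma_l^2$, the coefficient of $r_l^2$ in (3.3) is therefore at most

$$\frac{\lambda}{s+\lambda}+\frac{\lambda s}{4(s+\lambda)^2}\le\frac{2\lambda}{s+2\lambda}.$$

By (3.2), $W^2\le\min Q_{2\lambda}\le\|F_k+J_kq\|^2+4LW\|q\|^2$. If $W>\|F_k+J_kq\|$, division by $W$ gives the claim. Otherwise the claim is trivial. □

**Lemma 3.3.** *If (T1) or (T2) holds at index $j$, then*

$$m_k(p^j)\le\|F_k\|-\frac1{40}\min\Big\{\|F_k\|,\frac{\mu^2}L\Big\}\qquad\text{and}\qquad m_k(p^j)\le18Ld^2. \tag{3.7}$$

*Proof.* Put $W=\|w^j\|$. By (3.4), $\|F_k\|-m_k(p^j)\ge(\|F_k\|-W)/2$.

Under (T1), inequality (3.4) gives $W\le4(\|F_k\|-W)$, so $\|F_k\|-W\ge\|F_k\|/5$. Also, $m_k(p^j)\le9L\|p^j\|^2\le18Ld^2$ by (3.5).

Under (T2), take $q$ from Lemma 2.1 with $t=\min\{\mu/(10L),\|F_k\|/\mu\}$. Lemma 3.2 and (2.2) give

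$$W\le\|F_k\|-\mu t+5Lt^2\le\|F_k\|-\mu t/2,$$

which proves the first bound. Taking instead $q=z-x_k$ gives $W\le5Ld^2$. Hence $m_k(p^j)\le7Ld^2$ by (3.5). □

## 4. The cost of the algorithm

We first bound the dimension of the subspaces. Far from $\mathcal S$ the bound comes from the regularization. Near $\mathcal S$ it comes from the gap in the singular values provided by Lemma 2.1.

**Lemma 4.1.** *Suppose that (T1) and (T2) both fail at an index $i\ge1$. Then*

$$i\le\frac{2M}{\sqrt{L\,m_k(p^i)}}. \tag{4.1}$$

*If moreover $d\le\mu/(60L)$, then*

$$i\le\kappa\ln\frac{5\|F_k\|}{m_k(p^i)}. \tag{4.2}$$

*Proof.* Put $W=\|w^i\|$. Failure of (T1) gives $L\|p^i\|^2<W/8$ and $m_k(p^i)<9W/8$. Failure of (T2) gives $i^2<M^2/(LW)$, and (4.1) follows.

Now let $d\le\mu/(60L)$. Then $W>6Ld^2$, since otherwise (3.6) would give

$$d\le\frac{\sqrt3}2\,d+\frac{27Ld^2}{4\mu}\le\Big(\frac{\sqrt3}2+\frac{27}{240}\Big)d<d.$$

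We have $\|J_k-J(z)\|\le2Ld\le\mu/30$. By Lemma 2.1 and Weyl's inequality, each $\varsigma_l$ is either at most $2Ld$ or at least $\mu/2$. Call these values small and large. By (3.1), $F_k=J_k(x_k-z)+e$ with $\|e\|\le Ld^2$. Therefore

$$\sum_{\rm small}r_l^2\le(3Ld^2)^2,\qquad \sum_{\rm large}\frac{r_l^2}{\varsigma_l^2}\le\Big(d+\frac{2Ld^2}\mu\Big)^2\le\frac32d^2.$$

Let $\lambda=2LW$. Let $\pi$ be the Chebyshev polynomial of degree $i$ for the interval $[\mu^2/4+\lambda,\,M^2+\lambda]$, normalized by $\pi(0)=1$. Then $|\pi|\le1$ on $[0,M^2+\lambda]$. The ratio of the endpoints of the interval is at most $4\kappa^2$, so on the interval

$$|\pi|\le2\Big(\frac{2\kappa-1}{2\kappa+1}\Big)^i\le2e^{-i/\kappa}.$$

In (3.3) the coefficient of $r_l^2$ is thus at most $1$ for small $\varsigma_l$, and at most $\lambda/\varsigma_l^2+4e^{-2i/\kappa}$ for large $\varsigma_l$. Hence

$$W^2\le9L^2d^4+3LWd^2+4e^{-2i/\kappa}\|F_k\|^2\le\tfrac34W^2+4e^{-2i/\kappa}\|F_k\|^2.$$

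So $W\le4e^{-i/\kappa}\|F_k\|$. Together with $m_k(p^i)<9W/8$, this gives (4.2). □

**Theorem 4.2.** *Let Assumption 2.1 hold. If $0<\epsilon<\Delta$, Algorithm 2.1 finds a point with $\|F\|\le\epsilon$ in $O\big(1+h+\ln\ln(e+\mu^2/(L\epsilon))\big)$ iterations, using*

$$O\Big(h+\kappa\sqrt h+\kappa+\kappa\ln\frac\Delta\epsilon\Big) \tag{4.3}$$

*queries. If $\epsilon=0$, the algorithm either stops at a zero of $F$ or converges Q-quadratically to one.*

*Proof.* Set $\xi_k=L\|F_k\|/\mu^2$ and $\zeta_k=Lm_k(p_k)/\mu^2$. Then $\xi_{k+1}\le\zeta_k\le\xi_k\le h$ by (2.4).

An iteration that ends by (T3) produces the final iterate. For every other iteration, (3.7) and (2.3) give

$$\zeta_k\le\xi_k-\tfrac1{40}\min\{\xi_k,1\},\qquad\zeta_k\le18\xi_k^2. \tag{4.4}$$

By the first inequality, $18\xi_k\le1/2$ after $O(1+h)$ iterations. By the second, $18\xi_k$ is at least squared at each later iteration. This proves the iteration bound.

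To count the queries, call iteration $k$ *near* if $d(x_k,\mathcal S)\le\mu/(60L)$, and *far* otherwise. When $j_k\ge2$ we apply Lemma 4.1 with $i=j_k-1$. Since the subspaces are nested and (T3) fails at $i$, we have $m_k(p^i)\ge\max\{m_k(p_k),\epsilon\}$.

*Far iterations.* Inequality (3.6) and $L\|p_k\|^2\le m_k(p_k)$ give $\sqrt{\zeta_k}+\zeta_k>1/60$. Hence $\zeta_k>c_0:=1/5000$. By (4.1),

$$j_k\le1+2\kappa/\sqrt{\zeta_k}.$$

The last iteration, if it is far, therefore costs $O(\kappa)$. By (4.4), the values $\zeta_k$ of the other far iterations lie in $(c_0,h]$ and are at least $c_1:=c_0/40$ apart. The $l$th smallest of them exceeds $lc_1$, so these iterations contribute at most

$$\sum_{1\le l\le h/c_1}\Big(1+\frac{2\kappa}{\sqrt{lc_1}}\Big)\le\frac{h+4\kappa\sqrt h}{c_1}$$

to $\sum j_k$.

*Near iterations.* Put $\phi_k=\max\{\|F_k\|,\epsilon\}$. By (4.2) and (2.4),

$$j_k\le1+\kappa\ln5+\kappa\ln(\phi_k/\phi_{k+1}).$$

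The terms $\ln(\phi_k/\phi_{k+1})$ are nonnegative, and their sum over all iterations is at most $\ln(\Delta/\epsilon)$. A near iteration other than the last satisfies

$$\|F_{k+1}\|\le18L\,d(x_k,\mathcal S)^2\le0.3\,\mu\,d(x_k,\mathcal S)\le0.3\|F_k\|.$$

So there are at most $1+\ln(\Delta/\epsilon)$ near iterations. Adding the two contributions gives (4.3).

Finally, let $\epsilon=0$, suppose that the algorithm does not stop, and put $d_k=d(x_k,\mathcal S)$. By (4.4) and (2.3), $d_k\to0$. By (3.5), (3.7) and (2.3), $\|p_k\|\le\sqrt2\,d_k$ and $d_{k+1}\le18Ld_k^2/\mu$. As in [2, Theorem 3.1], the steps are summable and $x_k\to x^*\in\mathcal S$. For large $k$ we have $d_{k+1}\le d_k/2$, and thus

$$\|x_{k+1}-x^*\|\le2\sqrt2\,d_{k+1}\le36\sqrt2\,\frac L\mu\,\|x_k-x^*\|^2. \qquad\square$$

## 5. Lower bounds

After a translation we may take $x_0=0$.

### 5.1. Chains

A *chain of length $\ell$* for $F$ consists of subspaces $X_0\subseteq\dots\subseteq X_\ell\subseteq\mathbb R^n$ and $Y_0\subseteq\dots\subseteq Y_\ell\subseteq\mathbb R^m$ such that, for $t<\ell$,

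$$x,v\in X_t,\ u\in Y_t\quad\Longrightarrow\quad F(x),\,J(x)v\in Y_{t+1},\quad J(x)^Tu\in X_{t+1}.$$

The following lemma is the rotation argument of [3, 8, 10], arranged so as to preserve full row rank.

**Lemma 5.1.** *Let $F$ satisfy Assumption 2.2 and have a chain of length $\ell$, with $\|F\|>\epsilon$ on $X_\ell$. Put $K=3\ell+3$. For every deterministic method making at most $\ell$ queries, there is a map $\tilde F:\mathbb R^{n+K}\to\mathbb R^{m+K}$ satisfying Assumption 2.2 on which the method outputs a point with $\|\tilde F\|>\epsilon$.*

*Proof.* Put $\hat F(x,x')=(F(x),\mu x')$ for $x'\in\mathbb R^K$. For all orthogonal $U$ and $V$, the map $\tilde F(y)=U\hat F(V^Ty)$ satisfies Assumption 2.2. We construct $U$ and $V$ as isometries on increasing subspaces. We may assume that exactly $\ell$ queries are made, numbered $t=0,\dots,\ell-1$.

Before query $t$, the map $V$ is defined on $X_t\times E_{3t}$ and $U$ on $Y_t\times E_{3t}$. For $t=0$ they are chosen arbitrarily. Given the query $(y,v,u)$, extend $V$ to $X_t\times E_{3t+3}$ so that its range contains $y$ and $v$. Extend $U$ to $Y_t\times E_{3t+3}$ so that its range contains $u$. Then extend them arbitrarily to $X_{t+1}\times E_{3t+3}$ and $Y_{t+1}\times E_{3t+3}$.

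By the chain property, the answer for $\tilde F$ is now determined and does not depend on later extensions.

When the method outputs $y$, extend $V$ to $X_\ell\times\mathbb R^K$ so that its range contains $y$. Complete $U$ and $V$ to orthogonal matrices. Then $V^Ty=(x,x')$ with $x\in X_\ell$, and $\|\tilde F(y)\|\ge\|F(x)\|>\epsilon$. □

### 5.2. A nondegenerate nonlinear chain

The hard system has $T$ blocks of unknowns. Each block has an entry value $a_i$ and an exit value $b_i$, and linear equations tie the two together through a long path. A single nonlinear equation connects the exit of each block to the entry of the next.

The linear equations are far from being satisfied on most of the level set. To keep the Jacobian of full rank, we need a function that has a slope along the directions $a_i=b_i$ at every point, including those where $a$ and $b$ are unrelated.

Let $\psi(t)=0$ for $t\le0$, $\psi(t)=t^2/2$ on $[0,1]$, and $\psi(t)=t-1/2$ for $t\ge1$. Then $0\le\psi'\le1$, the function $\psi'$ is $1$-Lipschitz, and $\psi(t)\ge t-1/2$ for all $t$. For $a,b\in\mathbb R^T$ put $s_i=a_i-\psi(b_i-1)$ and

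$$G(a,b)=s_1+\sum_{i=1}^T\psi(b_i)-\sum_{i=2}^T\psi\big(\psi(b_{i-1})-s_i\big).$$

**Lemma 5.2.** *We have $G(0,0)=0$, and the following hold on all of $\mathbb R^{2T}$.*

*i) $\|\nabla G\|\le\sqrt{2T}$, and $\nabla G$ is $8$-Lipschitz.*

*ii) $\|\nabla_aG+\nabla_bG\|\ge1/\sqrt2$.*

*iii) If $b_i=0$, then $\partial G/\partial b_i=0$. If $i\ge2$ and $b_{i-1}=a_i=b_i=0$, then $\partial G/\partial a_i=0$.*

*iv) $G(a,b)\le2T+\sum_i(a_i-b_i)+\psi(b_T)$.*

*Proof.* The value at the origin is immediate. Put $\theta_1=1$, $\theta_{T+1}=0$, and $\theta_i=\psi'(\psi(b_{i-1})-s_i)\in[0,1]$ for $2\le i\le T$. Then

$$\frac{\partial G}{\partial a_i}=\theta_i,\qquad\frac{\partial G}{\partial b_i}=(1-\theta_{i+1})\psi'(b_i)-\theta_i\psi'(b_i-1).$$

These formulas give iii) and the first bound in i).

Under an increment $\delta=(\delta a,\delta b)$, the vector $\theta$ changes by at most $\|\delta a\|+2\|\delta b\|\le\sqrt5\|\delta\|$. Hence $\nabla_bG$ changes by at most $(2\sqrt5+2)\|\delta\|$. Since $5+(2\sqrt5+2)^2<64$, part i) follows.

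For ii), the $i$th component of $\nabla_aG+\nabla_bG$ is

$$\sigma_i=\theta_i\big(1-\psi'(b_i-1)\big)+(1-\theta_{i+1})\psi'(b_i),$$

a sum of two nonnegative terms. If $b_1\le1$, then $\sigma_1\ge1$. If $b_T\ge1$, then $\sigma_T\ge1$. Otherwise $b_i\ge1\ge b_{i+1}$ for some $i$. In that case $\sigma_i\ge1-\theta_{i+1}$ and $\sigma_{i+1}\ge\theta_{i+1}$, so $\sigma_i^2+\sigma_{i+1}^2\ge1/2$.

For iv), the inequality $\psi(t)\ge t-1/2$ gives

$$\psi(b_{i-1})-\psi\big(\psi(b_{i-1})-s_i\big)\le s_i+\tfrac12,\qquad s_i\le a_i-b_i+\tfrac32.$$

Summing over $i$ completes the proof. □

**Theorem 5.3.** *Let $784\le h\le\kappa^2$. In suitable dimensions, any deterministic method that outputs a point with $\|F\|\le\Delta/2$ for every $F$ satisfying Assumption 2.2 makes at least $\kappa\sqrt h/1568$ queries in the worst case.*

*Proof.* Put $T=\lfloor h/784\rfloor\ge1$ and $N=\lfloor\kappa/\sqrt h\rfloor\ge1$. Write $x=(x^1,\dots,x^T)$ with $x^i\in\mathbb R^{3N}$. Let $\mathbf a$ and $\mathbf b$ be the unit vectors of $\mathbb R^{3N}$ with entries $N^{-1/2}$ in the first $N$ and the last $N$ positions, respectively. Put $a_i=\mathbf a^Tx^i$ and $b_i=\mathbf b^Tx^i$. The linear map $x\mapsto(a,b)$ has orthonormal rows.

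Let $D$ be the $(3N-1)\times3N$ matrix of consecutive differences. Its singular values are $2\sin(l\pi/(6N))$ for $1\le l<3N$, and they lie in $[2/(3N),2]$. Let

$$A=3N\sqrt T\,\operatorname{diag}(D,\dots,D),$$

with $T$ blocks. Then $A$ has full row rank, with singular values in $[2\sqrt T,\,6N\sqrt T]$. Its kernel consists of the vectors that are constant on each block. Let $P$ be the orthogonal projector onto this kernel, and define

$$\Phi(x)=\Big(\frac h{64}-G(a,b),\ Ax\Big),\qquad F(x)=\frac{64\mu^2}L\,\Phi\Big(\frac{Lx}{16\mu}\Big).$$

*The map $F$ satisfies Assumption 2.2.* Let $\gamma(x)$ be the gradient of $x\mapsto G(a,b)$. Its $i$th block is $(\partial G/\partial a_i)\mathbf a+(\partial G/\partial b_i)\mathbf b$. Both $\mathbf a$ and $\mathbf b$ have inner product $1/\sqrt3$ with the normalized constant vector. Lemma 5.2 therefore gives

$$\|\gamma\|\le\sqrt{2T},\qquad\|P\gamma\|\ge1/\sqrt6.$$

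It also shows that $\Phi'$ is $8$-Lipschitz, and that $\|\Phi'\|\le(2T+36N^2T)^{1/2}\le7N\sqrt T$.

For a vector $(y_0,y)$ put

$$\nu=\|\Phi'(x)^T(y_0,y)\|=\|A^Ty-y_0\gamma\|.$$

Applying $P$ gives $|y_0|\le\sqrt6\,\nu$. Next, $2\sqrt T\|y\|\le\|A^Ty\|\le\nu+\sqrt{2T}|y_0|$ gives $\|y\|\le(\tfrac12+\sqrt3)\nu$. Thus $\|(y_0,y)\|\le4\nu$.

Since $J(x)=4\mu\,\Phi'(Lx/(16\mu))$, we conclude that $JJ^T\succeq\mu^2I$, that $\|J\|\le28\mu N\sqrt T\le M$, and that $J$ is $2L$-Lipschitz. Finally, $\|F(0)\|=\Delta$.

*The residual is large while $b_T=0$.* The vector $\mathbf a-\mathbf b$ has norm $\sqrt2$ and is orthogonal to the constants. Hence

$$\sum_i|a_i-b_i|\le\sqrt{2T}\,\|(I-P)x\|\le\|Ax\|/\sqrt2.$$

If $b_T=0$, the Cauchy-Schwarz inequality and Lemma 5.2 iv) give

$$\sqrt{\tfrac32}\,\|\Phi(x)\|\ge\frac h{64}-G(a,b)+\frac{\|Ax\|}{\sqrt2}\ge\frac h{64}-2T\ge\frac56\cdot\frac h{64}.$$

So $\|\Phi(x)\|>h/128$. After rescaling, $\|F\|>\Delta/2$ on the subspace $\{b_T=0\}$.

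*There is a long chain.* Number the unknowns consecutively from $1$ to $3NT$. Give the label $l$ to the equation that contains the difference of unknowns $l$ and $l+1$. Let $Y(i)\subseteq\mathbb R^m$ be spanned by the first coordinate and by the coordinates with label at most $i$. Let $i_0<\dots<i_\ell$ list the integers

$$3N(j-1)+l,\qquad1\le j\le T,\quad N\le l\le2N,$$

so that $\ell=T(N+1)-1$. Put $X_t=E_{i_t}$ and $Y_t=Y(i_t)$.

Let $x,v\in X_t$ and $u\in Y_t$, and suppose that $i_t$ lies in block $j$. Clearly $\Phi(x)$ and $\Phi'(x)v$ belong to $Y_t$. Moreover $b_j=0$, and all later blocks of $x$ vanish. By Lemma 5.2 iii), $\gamma(x)$ is supported on the earlier blocks and the first $N$ positions of block $j$. Hence $\gamma(x)\in X_t$. The linear equations contribute to $\Phi'(x)^Tu$ a vector of $E_{i_t+1}\subseteq X_{t+1}$.

This is therefore a chain for $\Phi$, and also for $F$. Since $b_T=0$ on $X_\ell$, Lemma 5.1 shows that the number of queries is at least

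$$T(N+1)\ge\frac h{1568}\cdot\frac\kappa{\sqrt h}. \qquad\square$$

### 5.3. Optimality of the regularized algorithm

The logarithmic term in (1.3) is the classical bound for linear systems [8]. We include a short proof in our query model.

**Lemma 5.4.** *Let $\kappa\ge2$ and $0<\epsilon<\Delta$. In suitable dimensions, any deterministic method that outputs a point with $\|F\|\le\epsilon$ for every affine $F$ satisfying Assumption 2.2 makes at least $(\kappa/8)\ln(\Delta/\epsilon)$ queries in the worst case.*

*Proof.* Lemma 5.1 with $X_0=Y_0=\{0\}$ shows that at least one query is needed. Suppose now that $1\le\ell<(\kappa/8)\ln(\Delta/\epsilon)$, and put $\varrho=(\kappa-1)/(\kappa+1)$. Then $\ell+1<\frac{\kappa-1}2\ln(\Delta/\epsilon)$. Since $\ln(1/\varrho)\le2/(\kappa-1)$, we obtain $\Delta\varrho^{\ell+1}>\epsilon$.

Choose $N$ with $\Delta\varrho^{\ell+1}(1-\varrho^{2N})^{1/2}>\epsilon$, and put $n=N+\ell+1$. Let $B$ be the $n\times n$ bidiagonal matrix with diagonal $(M+\mu)/2$ and subdiagonal $-(M-\mu)/2$. Its singular values lie in $[\mu,M]$.

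Put $y=(\varrho^{-1},\dots,\varrho^{-n})^T$. Let $c$ be the projection of $y$ onto $E_N$, rescaled to have norm $\Delta$. The map $F(x)=Bx-c$ has the chain $X_t=Y_t=E_{N+t}$, $0\le t\le\ell$. On $X_\ell=E_{n-1}$ we have $y^TBx=0$, and hence

$$\|F(x)\|\ge\frac{y^Tc}{\|y\|}=\Delta\Big(\frac{\varrho^{-2N}-1}{\varrho^{-2n}-1}\Big)^{1/2}\ge\Delta\varrho^{\ell+1}(1-\varrho^{2N})^{1/2}>\epsilon.$$

By Lemma 5.1, whose construction preserves affine maps, $\ell$ queries do not suffice. □

**Corollary 5.5.** *Let $\kappa\ge2$, $h\le\kappa^2$ and $0<\epsilon\le\Delta/2$. The least number of queries with which, in every dimension, a deterministic method can guarantee $\|F\|\le\epsilon$ is*

$$\Theta\Big(\kappa\sqrt h+\kappa\ln\frac\Delta\epsilon\Big),$$

*both under Assumption 2.1 and under Assumption 2.2. Algorithm 2.1 attains this order.*

*Proof.* The upper bound is (4.3), since $h\le\kappa\sqrt h$ and $\ln(\Delta/\epsilon)\ge\ln2$. For the lower bound take the larger of the bounds in Theorem 5.3 and Lemma 5.4. If $h<784$, the lemma alone suffices. □

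The same construction bounds the cost of finding stationary points, which is the problem considered in [7].

**Corollary 5.6.** *Let $L\Delta\le M^2$ and $0<\delta\le(L\Delta^3)^{1/2}/56$. Consider the maps $F$ with $\|F(x_0)\|\le\Delta$ whose Jacobian is $2L$-Lipschitz and bounded by $M$. In suitable dimensions, any deterministic method that guarantees $\|\nabla f\|\le\delta$ on this class makes at least $ML^{1/2}\Delta^{5/2}/(6272\,\delta^2)$ queries in the worst case.*

*Proof.* Apply Theorem 5.3 with $\mu=2\delta/\Delta$, for which $784\le h\le\kappa^2$. Under Assumption 2.2, $\|\nabla f\|\le\delta$ implies $\|F\|\le\delta/\mu=\Delta/2$. □

## 6. Conclusion

For $\kappa\ge2$, $h\le\kappa^2$ and $\epsilon\le\Delta/2$, we have determined up to an absolute constant the deterministic cost of solving (1.1) with Jacobian-vector products under the level-set condition (2.1). The regularized Euclidean residual model, minimized over Golub-Kahan subspaces, achieves this cost and keeps the quadratic convergence established by Bellavia and Morini. Replacing (2.1) by uniform full row rank does not lower the order.

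Several cases are not settled here. When $h\gg\kappa^2$, Theorem 4.2 still applies but we have no matching lower bound. Our lower bounds do not cover randomized methods. The nonlinear instance is underdetermined, so square systems with nonsingular Jacobian may be easier. Finally, Algorithm 2.1 uses known bounds $L$ and $M$, and we have not analyzed the adaptive update of the regularization parameter or the cubic model of [2].
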